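# A short proof of the Split-CAKKT property of the augmented Lagrangian method over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential optimality conditions describe the limit points of an algorithm even when Lagrange multipliers fail to exist. Andreani, Haeser, Ramos, Santos, Secchin and Serranoni proved the following for nonlinear symmetric cone programs: a feasible limit point of the safeguarded augmented Lagrangian method satisfies the Split-CAKKT condition, provided that a generalized Łojasiewicz inequality holds at that point. We give a short, self-contained proof under the same hypotheses. Every complementarity term is bounded by a constant times one number, the norm of the multiplier times the norm of the residual monitored by the method. We then show that this number tends to zero. We also shorten the proof of the companion theorem on interior point methods.

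**Key words:** Symmetric cones, augmented Lagrangian method, sequential optimality conditions, Łojasiewicz inequality.

## 1 Introduction

Symmetric cones give a common language for nonlinear programming, second-order cone programming and semidefinite programming. Each such cone carries a Jordan product, and complementarity means that the product of the multiplier and the constraint value is zero. The multipliers computed by an algorithm may be unbounded, so it takes an argument to show that this product vanishes along the iterates.

The requirement that it vanish leads to the *complementary approximate Karush–Kuhn–Tucker* (CAKKT) condition. Andreani, Martínez and Svaiter [6] introduced it for nonlinear programming. They proved it at feasible limit points of an augmented Lagrangian method under a generalized Łojasiewicz inequality. Versions for semidefinite and second-order cones followed in [1, 2], and a version for general cones, based on the inner product, in [3]. Andreani et al. [5] then defined the *Split-CAKKT* condition, which treats the positive and negative parts of the constraint separately. Their main theorem [5, Theorem 4.2] establishes it for every symmetric cone, again at feasible limit points where the Łojasiewicz inequality holds.

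The proof in [5] is the only one we know in this generality. It handles the positive part through an auxiliary theorem, the negative part through a different algebraic decomposition, and the equality constraints through a third estimate. The bounded and unbounded penalty cases are treated in each of the two theorems. The proof also uses a Hölder inequality for Jordan algebras [12], and it imports from [3, 6] the estimate in which the Łojasiewicz inequality enters.

We replace all of this by the single limit
$$\|y^k\|\,\|V^k\|\to0,$$
where $y^k$ is the multiplier and $V^k$ is the residual that drives the penalty update. One inequality shows that this limit implies all three complementarity conditions. The limit itself holds because, when the penalty parameter $\rho_k$ diverges, both $y^k$ and $\rho_kV^k$ are $o(\sqrt{\rho_k})$. The auxiliary theorem and the Hölder inequality are no longer needed, and the imported estimate is proved in place.

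Several ingredients are borrowed. Writing $V^k$ with a slack variable is standard; see [9, 10]. The vanishing Jordan product of slack and multiplier is used in [5, proof of Theorem 4.1] for the positive part. The Łojasiewicz step (8) below is that of [3, 6]. The comparison of the multiplier with the penalized infeasibility also appears in [13, Theorem 3.7], following [4], where it yields bounded multipliers for nonlinear programs under a Polyak–Łojasiewicz inequality. Our contribution is the reduction of the whole theorem to one product of norms.

Sections 2 and 3 contain the background and the complementarity inequality. Section 4 proves the main theorem. Sections 5 and 6 are complements that the main proof does not use, and Section 7 concludes.

**Summary of contributions:**

- We give a short proof of [5, Theorem 4.2], with unchanged hypotheses and conclusion.
- We give a short proof of [5, Theorem 5.1]: limit points of an interior point method are CAKKT points, under the assumptions made there on the barrier and on the subproblem solutions.
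- Along a subsequence of augmented Lagrangian iterates converging to a feasible point, we show that $\|y^k\|\|V^k\|\to0$ is also necessary for that subsequence to be a CAKKT sequence.

**Notation:** All norms come from inner products, and product spaces carry the product inner product. We write $\bullet$ for the componentwise product in $\mathbb R^\ell$, $\Pi_C$ for the projection onto a closed convex set $C$, and $DG(x)^T$ for the adjoint of the derivative of $G$.

## 2 Preliminaries

Let $\mathcal V$ be a Euclidean Jordan algebra with product $\circ$ and unit $e$. In particular, $\mathcal V$ has finite dimension, $\circ$ is bilinear and commutative, and $\langle u,v\rangle=\langle u\circ v,e\rangle$. Its cone of squares $\mathcal K=\{u\circ u:u\in\mathcal V\}$ is closed, convex and self-dual, and every symmetric cone arises in this way [11, Chapter III]. By bilinearity, there is $\beta\ge1$ such that
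$$\|u\circ v\|\le\beta\|u\|\|v\|\qquad(u,v\in\mathcal V).\tag{1}$$
The spectral theorem [11, Theorem III.1.2] writes each $u\in\mathcal V$ as $\sum_jt_jc_j$. Here the $t_j$ are real, and the $c_j$ are primitive idempotents with sum $e$ and with $c_i\circ c_j=0$ for $i\ne j$.

Put
$$u_+:=\Pi_{\mathcal K}(u),\qquad u_-:=\Pi_{\mathcal K}(-u)=-\Pi_{-\mathcal K}(u).$$
We use three textbook facts.

- **(P1)** The maps $u\mapsto u_\pm$ are nonexpansive and positively homogeneous.
- **(P2)** The function $u\mapsto\frac12\|u_+\|^2$ is continuously differentiable, with gradient $u_+$.
- **(P3)** $u=u_+-u_-$ and $u_+\circ u_-=0$.

The first two hold for every closed convex cone [8]. For (P3), the two elements $\sum_j\max\{\pm t_j,0\}c_j$ are squares, their difference is $u$, and their Jordan product is zero. They are therefore orthogonal, and they equal $u_\pm$ by the uniqueness of Moreau's decomposition [8].

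## 3 Optimality conditions

Consider the problem
$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad G(x)\in\mathcal K,\tag{NSCP}$$
where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^\ell$ and $G:\mathbb R^n\to\mathcal V$ are continuously differentiable. For $y=(\lambda,\sigma)\in\mathbb R^\ell\times\mathcal V$, write
$$A(x)y:=Dh(x)^T\lambda-DG(x)^T\sigma .$$

**Definition 3.1** ([2, 5]). *A feasible point $\bar x$ satisfies the* Split-CAKKT *condition if there are $x^k\to\bar x$ and $y^k=(\lambda^k,\sigma^k)\in\mathbb R^\ell\times\mathcal K$ with*
$$\nabla f(x^k)+A(x^k)y^k\to0,\tag{2}$$
$$\lambda^k\bullet h(x^k)\to0,\qquad\sigma^k\circ G(x^k)_+\to0,\qquad\sigma^k\circ G(x^k)_-\to0.\tag{3}$$
*It satisfies the* CAKKT *condition if the same holds with (3) replaced by*
$$\lambda^k\bullet h(x^k)\to0,\qquad\sigma^k\circ G(x^k)\to0.\tag{4}$$

The following inequality controls both conic terms of (3) at once.

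**Lemma 3.1.** *If $\sigma,s\in\mathcal K$ and $\sigma\circ s=0$, then $\|\sigma\circ g_\pm\|\le\beta\|\sigma\|\|g-s\|$ for every $g\in\mathcal V$.*

*Proof.* Since $s_+=s$ and $s_-=0$, we have $\sigma\circ g_\pm=\sigma\circ(g_\pm-s_\pm)$. Apply (1) and (P1). ∎

## 4 Global convergence of the augmented Lagrangian method

For $\rho>0$, the augmented Lagrangian is
$$L_\rho(x,\lambda,\sigma):=f(x)+\frac\rho2\Big(\|h(x)+\lambda/\rho\|^2+\|(\sigma/\rho-G(x))_+\|^2\Big).$$
We study the method of [5].

---

**Algorithm 1** (safeguarded augmented Lagrangian method)

*Inputs:* positive numbers $\varepsilon_k\to0$; a nonempty compact set $\mathcal B\subset\mathbb R^\ell\times\mathcal K$; parameters $\tau>1$, $\theta\in(0,1)$ and $\rho_0>0$.

For $k=0,1,2,\dots$:

1. Choose $\hat y^k=(\hat\lambda^k,\hat\sigma^k)\in\mathcal B$, and find $x^k$ with $\|\nabla_xL_{\rho_k}(x^k,\hat y^k)\|\le\varepsilon_k$.
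2. Set $y^k=(\lambda^k,\sigma^k):=\big(\hat\lambda^k+\rho_kh(x^k),\ (\hat\sigma^k-\rho_kG(x^k))_+\big)$.
3. Set $V^k:=\big(h(x^k),\ (\hat\sigma^k/\rho_k-G(x^k))_+-\hat\sigma^k/\rho_k\big)$.
4. If $k=0$ or $\|V^k\|\le\theta\|V^{k-1}\|$, set $\rho_{k+1}:=\rho_k$. Otherwise choose $\rho_{k+1}\ge\tau\rho_k$.

---

Infeasibility is measured by
$$R(x):=\big(h(x),\,G(x)_-\big),\qquad\Psi(x):=\tfrac12\|R(x)\|^2 .$$
By (P2), $\nabla\Psi(x)=A(x)R(x)$ and $\nabla_xL_{\rho_k}(x^k,\hat y^k)=\nabla f(x^k)+A(x^k)y^k$.

**Assumption 4.1** (generalized Łojasiewicz inequality at $\bar x$). *There is a continuous function $\psi$ on a neighborhood of $\bar x$, with $\psi(\bar x)=0$, such that $|\Psi(x)-\Psi(\bar x)|\le\psi(x)\|\nabla\Psi(x)\|$ on that neighborhood.*

**Theorem 4.1** ([5, Theorem 4.2]). *Let $\bar x$ be a feasible limit point of a sequence $\{x^k\}$ generated by Algorithm 1, and suppose that Assumption 4.1 holds at $\bar x$. Then $\bar x$ satisfies the Split-CAKKT condition.*

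*Proof.* Limits and bounds are taken along a subsequence on which $x^k\to\bar x$. We have $\sigma^k\in\mathcal K$, and Step 1 gives (2). It remains to prove (3).

*Reduction to one product.* Let $s^k:=(\hat\sigma^k/\rho_k-G(x^k))_-\in\mathcal K$. By (P3),
$$\sigma^k\circ s^k=0,\qquad V^k=\big(h(x^k),\,s^k-G(x^k)\big).\tag{5}$$
Hence Lemma 3.1 and the inequality $\|\lambda\bullet h\|\le\|\lambda\|\|h\|$ show that each term in (3) has norm at most $\beta\|y^k\|\|V^k\|$. So it suffices to prove
$$\|y^k\|\,\|V^k\|\to0.\tag{6}$$

*Proof of (6).* Let $M:=\max_{y\in\mathcal B}\|y\|$. By Steps 2 and 3 and (P1),
$$y^k-\rho_kV^k=\hat y^k,\qquad y^k-\rho_kR(x^k)=\big(\hat\lambda^k,\ (\hat\sigma^k-\rho_kG(x^k))_+-(-\rho_kG(x^k))_+\big).$$
Nonexpansiveness therefore gives
$$\|y^k-\rho_kV^k\|\le M,\qquad\|y^k-\rho_kR(x^k)\|\le M.\tag{7}$$

If the penalty parameter is increased only finitely often, then $V^k\to0$ by Step 4, and $y^k$ is bounded by (7). Thus (6) holds.

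Otherwise $\rho_k\to\infty$. The vectors $A(x^k)y^k$ are bounded by (2), and the operators $A(x^k)$ are bounded by continuity. So (7) shows that $\rho_k\nabla\Psi(x^k)=A(x^k)\rho_kR(x^k)$ is bounded. Since $\Psi(\bar x)=0$, Assumption 4.1 gives, for large $k$,
$$\rho_k\|R(x^k)\|^2\le2\psi(x^k)\,\|\rho_k\nabla\Psi(x^k)\|\to0.\tag{8}$$
By (7), both $\|y^k\|$ and $\rho_k\|V^k\|$ are at most $\rho_k\|R(x^k)\|+2M$. Therefore
$$\|y^k\|\,\|V^k\|\le\Big(\sqrt{\rho_k}\,\|R(x^k)\|+\frac{2M}{\sqrt{\rho_k}}\Big)^2\to0.\qquad∎$$

**Remark 1.** The proof uses only two properties of $\circ$: it is bilinear, and $u_+\circ u_-=0$. The inner product has both properties for every closed convex self-dual cone. The same argument therefore proves, for those cones, the inner product version of the theorem from [3].

**Remark 2.** The auxiliary result [5, Theorem 4.1] gives $\sigma^k\circ G(x^k)_+\to0$ at feasible limit points without Assumption 4.1. It is of independent interest, and we neither use it nor reprove it.

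## 5 Global convergence of an interior point method

In this section, as in [5], primitive idempotents have norm one. Let $\phi$ be twice continuously differentiable on $(0,\infty)$, with $\phi''>0$ and with $t\phi'(t)$ bounded below near $0$. For $z=\sum_jt_jc_j\in\operatorname{int}\mathcal K$, the barrier $\Phi(z):=\sum_j\phi(t_j)$ has gradient $\nabla\Phi(z)=\sum_j\phi'(t_j)c_j$ [7].

The method of [5] approximately minimizes $f(x)+\mu_k\Phi(z)$ subject to $h(x)=0$ and $G(x)=z$, where $\mu_k\downarrow0$. It is assumed there that the subproblem solver returns $(x^k,z^k)\in\mathbb R^n\times\operatorname{int}\mathcal K$ and $(\lambda^k,\Lambda^k)\in\mathbb R^\ell\times\mathcal V$ for which the following vectors have norm at most $\varepsilon_k$, where $\varepsilon_k\to0$:
$$\begin{gathered}\nabla f(x^k)+A(x^k)(\lambda^k,-\Lambda^k),\qquad\mu_k\nabla\Phi(z^k)-\Lambda^k,\\ h(x^k),\qquad G(x^k)-z^k,\qquad\lambda^k\bullet h(x^k),\qquad\Lambda^k\circ(G(x^k)-z^k).\end{gathered}\tag{9}$$

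The proof in [5] projects $-\Lambda^k$ onto $\mathcal K$ and follows each eigenvalue along subsequences. Shifting the barrier gradient by a multiple of $e$ avoids both steps.

**Theorem 5.1** ([5, Theorem 5.1]). *Under these assumptions, every limit point of $\{x^k\}$ is feasible and satisfies the CAKKT condition.*

*Proof.* Pass to a subsequence with $x^k\to\bar x$. By (9), $h(\bar x)=0$ and $z^k\to G(\bar x)$, so $\bar x$ is feasible. Write $z^k=\sum_jt_j^kc_j^k$. Since $z^k$ is bounded, all $t_j^k$ lie in some interval $(0,T]$. On this interval the function $q(t):=\phi'(T)-\phi'(t)$ is nonnegative, and $tq(t)$ is bounded. Define
$$\sigma^k:=\mu_k\big(\phi'(T)e-\nabla\Phi(z^k)\big)=\mu_k\sum_jq(t_j^k)c_j^k\in\mathcal K.$$
Then $\sigma^k\circ z^k=\mu_k\sum_jt_j^kq(t_j^k)c_j^k\to0$. By (9), $\sigma^k+\Lambda^k\to0$, so (2) holds with $y^k=(\lambda^k,\sigma^k)$. Finally, (9) gives $\lambda^k\bullet h(x^k)\to0$ and
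$$\sigma^k\circ G(x^k)=\sigma^k\circ z^k+(\sigma^k+\Lambda^k)\circ(G(x^k)-z^k)-\Lambda^k\circ(G(x^k)-z^k)\to0.\qquad∎$$

## 6 The strength of the product estimate

Bounding a Jordan product by a product of norms might seem wasteful. For the iterates of Algorithm 1 nothing is lost, whether or not Assumption 4.1 holds.

**Theorem 6.1.** *Along any subsequence of iterates of Algorithm 1 on which $x^k$ converges to a feasible point, the conditions (6), (3), (4) and*
$$\langle\lambda^k,h(x^k)\rangle-\langle\sigma^k,G(x^k)\rangle\to0\tag{10}$$
*are equivalent.*

*Proof.* The reduction in the proof of Theorem 4.1 shows that (6) implies (3). By (P3), (3) implies (4). Since $\langle u,v\rangle=\langle u\circ v,e\rangle$, (4) implies (10).

Now assume (10). By (5), its left side equals $\langle y^k,V^k\rangle$. The first inequality of (7), used twice, gives
$$\|y^k\|\|V^k\|\le\rho_k\|V^k\|^2+M\|V^k\|\le\langle y^k,V^k\rangle+2M\|V^k\|.$$
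So (6) follows once $V^k\to0$. If $\rho_k$ is bounded, this follows from Step 4. Otherwise (7) and feasibility give $\|V^k\|\le\|R(x^k)\|+2M/\rho_k\to0$. ∎

## 7 Final remarks

At a feasible limit point satisfying the generalized Łojasiewicz inequality, the Split-CAKKT property of the augmented Lagrangian method reduces to the scalar limit (6). The Jordan structure enters only through bilinearity and the identity $u_+\circ u_-=0$. By Theorem 6.1, the same limit is the one to examine under any other hypothesis that is meant to make the iterates a CAKKT sequence.
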